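# Dimension Alone Determines the Minimax Complexity of Preference-Based Policy Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many noisy comparisons are needed to select a near-optimal policy in a multi-objective Markov decision process whose Pareto front is restricted only in its dimension $m$. We assume no smoothness, curvature bound or separation, and we do not limit the number $d$ of objectives. If the value vectors have $\ell_p$-diameter at most one, with $p<\infty$, and the nonnegative preference weights lie in the dual unit ball, the minimax number of comparisons is $\Theta(\varepsilon^{-(pm+2)})$. The constants do not depend on $d$, and there are no logarithmic factors. The upper bound rests on a structural theorem: such a front is approximately dominated by a short menu of policies, even when its metric entropy is arbitrarily large. The lower bound uses a one-state process whose actions are the subspaces of a finite vector space. We also determine the joint dependence on $d$ and $\varepsilon$ up to a logarithm, and show that the exponent remains linear in $m$ for fronts that are topological balls. In contrast, recovering the utility can take $\Omega(d)$ comparisons already when $m=1$.

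## 1 Introduction

In multi-objective reinforcement learning (MO-RL), a policy is scored on many criteria, and the user's trade-off among them is often accessible only through comparisons. There may be a great many criteria, such as one for each affected population or operating condition. It is therefore useful to know what can replace their number in complexity bounds.

Cherukuri and Lala [1] proposed the intrinsic dimension $m$ of the Pareto front. They model the front as a smooth manifold of bounded curvature, add regularity and separation conditions, and announce a rate of $\varepsilon^{-m}$. They also argue that selecting a policy is easier than recovering the utility.

In a finite decision process, however, the front is a union of faces of a polytope, so it cannot be both smooth and curved. It can have corners, it can branch, and it can span the whole objective space while being one-dimensional. Its dimension is still well defined. This leads to our question: **does the dimension of the Pareto front, by itself, bound the number of comparisons, and at what rate?**

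Even finiteness is not evident. A one-dimensional front in the unit ball can contain arbitrarily many well-separated points, so gridding the front gives no bound. We show that the answer is nevertheless yes, and we find the exact rate in $\varepsilon$.

**Positioning within Literature.** Earlier guarantees depend on the number of objectives, the rank of the value vectors, or quantitative regularity of the front. We know of no earlier bound in terms of the front's dimension alone, either for preference queries or for approximate Pareto sets. We adopt the comparison model of [1] but use none of its results.

**Contributions**

1. We prove that the minimax complexity over fronts of dimension at most $m$ is $\Theta(\alpha^{-2}\varepsilon^{-(pm+2)})$, where $\alpha$ is the sharpness of the oracle. With $d$ objectives it is $\min\{d,\varepsilon^{-pm}\}/(\alpha\varepsilon)^2$, up to a logarithm (Theorems 4.3 and 4.7).
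2. We construct additive $\varepsilon$-Pareto sets of size $O(\varepsilon^{-pm}\log(1/\varepsilon))$, independently of $d$. The exponent is optimal (Corollary 4.6).
3. We show that an exponent linear in $m$ is necessary even without branching (Theorem 4.4).
4. We prove an unbounded separation between selection and utility recovery (Proposition 5.1).

## 2 Related Work

### 2.1 Preference-based Policy Selection

Shao et al. [2] select a personalized policy with a number of comparisons quasilinear in $d$, given deterministic answers with an indifference threshold. Under stochastic feedback, experimental design for linear bandits gives bounds of order $d^2/\varepsilon^2$, up to logarithms [3]. Knockout tournaments select a near-best item among $N$ with $O(N/\varepsilon^2)$ noisy comparisons [4]. The last stage of our algorithm is such a tournament.

### 2.2 Pareto Fronts and Their Approximation

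Li, Ju and Shroff [5] describe the polyhedral structure of fronts in finite processes. Papadimitriou and Yannakakis [6] construct multiplicative approximate Pareto sets whose size is exponential in $d$. Compton et al. [7] recently improved this bound for convex sets, removing its dependence on the range of the objectives, but $d$ remains in the exponent. Our approximation is additive, and $d$ does not appear.

Ward [8] reduces convex multi-objective problems to subproblems whose number of objectives is controlled by the dimension of the *decision space*. Lemma A.2 is in the same spirit, but needs no low-dimensional convex parametrization. Minimizing the distance to the ideal point is Yu's compromise solution [9].

### 2.3 Random Sampling of Constraints

We use two classical techniques. One is the leave-one-out argument for sampled constraints [10, 11]. The other is the Clarkson–Shor method for counting solutions that violate few constraints [12, 13]. What is new is that the front's dimension bounds both the size of a basis and the distance to the ideal point, which makes these techniques applicable. The resulting bound is a one-sided analogue of Haussler's packing theorem [14], in a setting where no two-sided bound exists.

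### 2.4 Lower Bounds from Finite Geometry

Hiding a hyperplane from averaging queries is the idea behind Kearns's lower bound for parities [15]. The link between submodularity on subspace lattices and convexity on complexes of chains is developed by Hamada and Hirai [16]. We combine these ideas to obtain a hard polytope with a low-dimensional front.

## 3 Problem Setup

**Notation.** Vector inequalities are coordinatewise, and $z_+$ is the positive part of $z$. We fix an integer $m\ge1$ and an exponent $p\in[1,\infty]$ with conjugate $p'$. Throughout, $0<\varepsilon\le1/2$.

### Multi-Objective MDP

A known multi-objective Markov decision process (MO-MDP) assigns a value vector in $\mathbb R^d$ to each stationary randomized policy. Let $\mathcal V$ be the set of these vectors. We identify policies with their values.

For a finite discounted process, $\mathcal V$ is a polytope, being a linear image of the polytope of occupancy measures. Conversely, every polytope is the value set of a one-state process with one action per vertex. Our upper bounds allow any nonempty compact convex $\mathcal V$. Our lower bounds use polytopes.

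### Pareto Front Geometry

The *Pareto front* $\mathcal P$ consists of those $v\in\mathcal V$ for which no other $v'\in\mathcal V$ satisfies $v'\ge v$. The *ideal point* $u$ is defined by $u_i=\max_{v\in\mathcal V}v_i$. For a finite menu $\mathcal Q\subset\mathcal V$, define the *shortfall*

$$\operatorname{sh}(v,\mathcal Q)=\min_{x\in\mathcal Q}\|(v-x)_+\|_p .$$

We call $\mathcal Q$ an *$\varepsilon$-Pareto set* if $\operatorname{sh}(v,\mathcal Q)\le\varepsilon$ for every $v\in\mathcal V$.

### Preference Oracle

The user has an unknown weight $w\in\mathcal W$. A query $(v,v')\in\mathcal V^2$ returns an independent bit, which equals one with probability

$$\sigma(\langle w,v-v'\rangle),\qquad \sigma(x)=\frac1{1+e^{-2\alpha x}} .$$

The parameter $\alpha>0$ is known.

### Regret and Sample Complexity

An algorithm queries adaptively and outputs $\hat v\in\mathcal V$. Let $T(\mathcal V,\varepsilon)$ be the least query budget with which some randomized algorithm achieves

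$$\sup_{w\in\mathcal W}\ \mathbb E\Big[\max_{v\in\mathcal V}\langle w,v-\hat v\rangle\Big]\le\varepsilon .$$

## 4 Minimax Regret Framework

**Assumption 4.1 (Dimension).** *The front $\mathcal P$ has Hausdorff dimension at most $m$.*

For a finite process, this says that every face contained in the front has dimension at most $m$.

**Assumption 4.2 (Scale).** *The set $\mathcal V$ has $\ell_p$-diameter at most $1$, and $\mathcal W=\{w\ge0:\|w\|_{p'}\le1\}$.*

### Lower Bound: A Hidden Hyperplane

**Theorem 4.3 (Minimax Lower Bound).** *Suppose that $10(m+1)\varepsilon<1$ and*

$$D:=\min\big\{d,\ (10(m+1)\varepsilon)^{-pm}\big\}\ge256^m,$$

*where $D=d$ if $p=\infty$. Some finite MO-MDP with $d$ objectives satisfies Assumptions 4.1–4.2 and has*

$$T(\mathcal V,\varepsilon)\ \ge\ \frac{D}{400\,(m+1)^2\,4^m\,\alpha^2\varepsilon^2}.$$

*Proof Sketch.*

1. *Construction.* Objectives are the projective points of $\mathbb F_q^{m+1}$, and actions are its subspaces. An action is rewarded on the points it contains and charged for its dimension.
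2. *Dimension.* A mixture of two incomparable subspaces is dominated by the mixture of their intersection and sum. Hence Pareto-optimal mixtures use only chains.
3. *Information.* The user cares about the points of one hidden hyperplane. No query is informative about more than a few of the roughly $q^m$ candidates.

The full proof is in Appendix A.1. □

This front branches heavily. It can be filled in to a manifold at the price of roughly doubling its dimension.

**Theorem 4.4 (Fronts Without Branching).** *Let $m\ge2$ and $p<\infty$. There are $c,\varepsilon_0>0$, depending only on $m$ and $p$, with the following property. For each $\varepsilon\le\varepsilon_0$, some finite MO-MDP satisfies Assumptions 4.1–4.2, has a front homeomorphic to the closed $m$-ball, and has*

$$T(\mathcal V,\varepsilon)\ge c\,\alpha^{-2}\varepsilon^{-(p\lfloor m/2\rfloor+2)} .$$

The proof is in Appendix A.2.

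### Upper Bound: Random Threshold Algorithm

A *threshold* is a pair $(i,b)\in\{1,\dots,d\}\times\mathbb R$. A vector $v$ *satisfies* it if $v_i\ge b$, and *violates* it otherwise. A finite set $S$ of thresholds is *feasible* if some point of $\mathcal V$ satisfies all of them. For feasible $S$, define

$$x(S)=\arg\min\big\{\|u-v\|_2^2:\ v\in\mathcal V\text{ satisfies }S\big\}.$$

The minimizer is unique. It lies in $\mathcal P$, because a point dominating it would satisfy $S$ and be closer to $u$.

**Algorithm 1** Random Threshold Selection ($p<\infty$)

*Menu stage, with accuracy $\eta\in(0,1]$. This stage makes no queries.*

1. Set $R=640m$ and $\Lambda=\lceil2m(R/\eta)^p\rceil$.
2. Draw a set $S$ of $d\Lambda$ independent thresholds $(I,\ u_I-R\xi^{1/p})$. Here $I$ is uniform on $\{1,\dots,d\}$, and $\xi$ is independent and uniform on $[0,1]$.
3. Put $x(\emptyset)$ in $\mathcal Q$. For each feasible $B\subset S$ with $|B|\le m$, add $x(B)$ to $\mathcal Q$ if it violates at most $2\Lambda$ thresholds of $S$.

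*Comparison stage.*

4. Pad $\mathcal Q$ with duplicates to the next power of two, and run a knockout tournament. Decide each match of round $r\ge1$ by a majority of $\lceil50(3/2)^r/(\alpha\varepsilon)^2\rceil$ queries, breaking ties arbitrarily. Return the winner.

**Theorem 4.5 (Short Menus).** *Under Assumptions 4.1–4.2 with $p<\infty$, the menu stage always gives*

$$|\mathcal Q|\le\big(21\,(640m/\eta)^p\big)^m,$$

*and $\mathbb E\,[\operatorname{sh}(v,\mathcal Q)^p]\le\eta^p$ for every $v\in\mathcal V$.*

*Proof Sketch.*

- **Small bases.** If $k$ thresholds are all needed to determine $x(S)$, varying their levels sweeps out a $k$-dimensional part of the front. Hence $k\le m$.
- **A nearby ideal point.** Small bases force $\|u-v\|_p\le640m$ throughout $\mathcal V$. So each $v$ violates few of the sampled thresholds.
- **Approximation.** The solution determined by the thresholds that $v$ satisfies nearly dominates $v$. It too violates few thresholds, and there are few such solutions.

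The full proof is in Appendix A.3. □

**Corollary 4.6 (Approximate Pareto Sets).** *Under the same assumptions, $\mathcal V$ has an $\varepsilon$-Pareto set of size at most $4M\log_2M$, where $M=(21(2560m/\varepsilon)^p)^m$. For fixed $m$ and $p$, size $\Omega(\varepsilon^{-pm})$ is necessary in the worst case.*

**Theorem 4.7 (Matching Upper Bound).** *Let Assumptions 4.1–4.2 hold.*

*(i) If $p<\infty$ and $\alpha\varepsilon\le1$, then Algorithm 1 with $\eta=\varepsilon/2$ gives*

$$T(\mathcal V,\varepsilon)\le\frac{302}{\alpha^2\varepsilon^2}\Big(21\,(1280m/\varepsilon)^p\Big)^m .$$

*(ii) If $\alpha\le1$, then for every $p\in[1,\infty]$ and an absolute constant $C$,*

$$T(\mathcal V,\varepsilon)\le \frac{C\,m\,d\,\log(d/\varepsilon)}{\alpha^2\varepsilon^2}.$$

These are proved in Appendices A.4 and A.5.

**Discussion.** For fixed $m$ and $p<\infty$, and small $\varepsilon\le1/\alpha$, Theorems 4.3 and 4.7(i) give

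$$\sup_{d,\ \mathcal V}\ T(\mathcal V,\varepsilon)=\Theta\big(\alpha^{-2}\varepsilon^{-(pm+2)}\big).$$

In the Euclidean case the exponent is $2m+2$. Taking $\varepsilon$ to be a small multiple of $1/m$ in Theorem 4.3 also rules out any bound polynomial in both $m$ and $1/\varepsilon$.

The supremum over $d$ matters. By part (ii), each fixed instance has complexity $O(\varepsilon^{-2}\log(1/\varepsilon))$. Thus, for $m\ge3$, the rate $\varepsilon^{-m}$ announced in [1] is not the asymptotic rate of any single instance of our model.

| Task | Front | Objectives | Worst-case queries |
|---|---|---|---|
| Selection, $p<\infty$ | dimension $\le m$ | unrestricted | $\Theta(\varepsilon^{-pm-2})$ |
| Selection, $p<\infty$ | dimension $\le m$ | $d$ | $\tilde\Theta(\min\{d,\varepsilon^{-pm}\}\,\varepsilon^{-2})$ |
| Selection, $p=\infty$ | dimension $\le m$ | $d$ | $\tilde\Theta(d\,\varepsilon^{-2})$ |
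| Selection, $p<\infty$ | $m$-ball, $m\ge2$ | unrestricted | $\Omega(\varepsilon^{-p\lfloor m/2\rfloor-2})$ |
| Recovery, any $p$ | dimension $\le1$ | $d$ | $\Omega(d\,\varepsilon^{-2})$ |

Table 1: Our bounds for $\alpha=1$, fixed $m$ and $p$, large $d$ and small $\varepsilon$. A tilde hides one factor of $\log(d/\varepsilon)$.

## 5 Theoretical Illustration: A Star-Shaped Pareto Front

One example shows both why the approximation must be one-sided and why recovery is harder than selection.

### Example Setup

Let $d=2N$ with $N\ge3$. Let $\mathcal V$ be the convex hull of

$$v_0=0,\qquad v_j=\tfrac14\Big(-e_j,\ \tfrac1N(2e_j-\mathbf 1)\Big)\in\mathbb R^N\times\mathbb R^N\quad(1\le j\le N).$$

- Each $\|v_j\|_1\le1/2$, so the diameter is at most $1$ for every $p$.
- For distinct $i,j\ge1$, the vector $v_i+v_j$ is nonpositive and nonzero. A mixture using both is improved by moving equal weights from them to $v_0$. So the front lies in the union of the segments $[v_0,v_j]$, and has dimension at most one.
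- For $j\ge1$, the point $v_j$ uniquely maximizes objective $N+j$. The point $v_0$ uniquely maximizes the sum of the first $N$ objectives. All of them are therefore on the front.

The front thus contains $N$ points at mutual distance at least $1/4$.

**Proposition 5.1 (Recovery Is Not Dimension-Free).** *Let $\varepsilon\le1/12$. Suppose that, for every $w\in\mathcal W$, an algorithm estimates all the differences $\langle w,v-v'\rangle$ with $v,v'\in\mathcal P$ to within $\varepsilon$, simultaneously, with probability at least $2/3$. Then its budget on this instance is at least $d/(162\alpha^2\varepsilon^2)$.*

The proof is in Appendix A.6.

### Conclusion

For $p<\infty$, selection on any one-dimensional front takes $O(\alpha^{-2}\varepsilon^{-p-2})$ comparisons. The cost of recovery on such fronts grows without bound with the number of objectives, even if only the utilities of Pareto-optimal policies are requested.

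## 6 Discussion

The dimension of the front does not limit how many distinct Pareto-optimal policies there are. It limits how many requirements are needed to determine a compromise, and this is enough for selection. Convexity, which comes from allowing randomized policies, is essential: without it, every finite action set would have a front of dimension zero.

Linearity of the utility is not essential. The proof of Theorem 4.7(i) applies to every coordinatewise nondecreasing utility on $\mathbb R^d$ that is 1-Lipschitz in $\ell_p$. The worst-case rate for this much larger class is therefore the same as for linear utilities.

# Technical Appendix

## A Proofs

### A.1 Proof of Theorem 4.3

We begin with a standard change-of-measure estimate.

**Lemma A.1.** *Suppose $w_0,\dots,w_N\in\mathbb R^d$ satisfy $\sum_{j=1}^N\langle w_j-w_0,v\rangle^2\le s^2$ for all $v\in\mathcal V$. Let $\mathbb P_j$ be the law of the transcript and output of a $T$-query algorithm under $w_j$. Let $G_1,\dots,G_N$ be events of which at most $k$ can occur together. Then*

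$$\frac1N\sum_{j=1}^N\mathbb P_j(G_j)\le\frac kN+\alpha s\sqrt{T/N}.$$

*Proof.* The second derivative of $\ln(1+e^t)$ is at most $1/4$. Hence the Kullback–Leibler divergence between Bernoulli laws with means $\sigma(a)$ and $\sigma(b)$ is at most $\alpha^2(a-b)^2/2$.

Every query satisfies $\sum_j\langle w_j-w_0,v-v'\rangle^2\le4s^2$. By the chain rule, $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le2\alpha^2s^2T$. By the Pinsker and Jensen inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_j$ is at most $\alpha s\sqrt{T/N}$. Finally, $\sum_j\mathbb P_0(G_j)\le k$. □

**The instance.** Put $n=m+1$. By Bertrand's postulate, choose a prime $q$ with $D^{1/m}/4\le q\le D^{1/m}/2$. Then $q\ge64$.

Let $E=\mathbb F_q^n$, and call its one-dimensional subspaces *points*. The number of points and the number of hyperplanes both equal $N=(q^n-1)/(q-1)$, and $q^m\le N\le2q^m\le d$. Use one objective for each point, and let the other $d-N$ objectives be identically zero.

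For a subspace $U\subseteq E$ and a point $\omega$, set

$$g_U(\omega)=\mathbf 1[\omega\subseteq U]-\frac{\dim U}{n},\qquad v_U=\frac{g_U}{2N^{1/p}} .$$

Let $\mathcal V$ be the convex hull of the $v_U$. Since $|g_U(\omega)|\le1$, its $\ell_p$-diameter is at most $1$. Note that $v_{\{0\}}=v_E=0$.

**Dimension of the front.** Suppose that neither of $U,U'$ contains the other. The identity $\dim(U\cap U')+\dim(U+U')=\dim U+\dim U'$ gives

$$v_{U\cap U'}+v_{U+U'}\ge v_U+v_{U'}. \tag{1}$$

The inequality is strict at any point of $U+U'$ outside $U\cup U'$, and such a point exists. So a convex combination that gives positive weight to both $v_U$ and $v_{U'}$ is dominated.

Every point of $\mathcal P$ therefore lies in the convex hull of a chain of subspaces. A chain has at most $m$ members other than $\{0\}$ and $E$, so its hull has dimension at most $m$. There are finitely many chains, and Assumption 4.1 follows.

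**The users.** Put $s=5n\varepsilon$. Each hyperplane $H$ contains $h=(q^m-1)/(q-1)$ points, and $N/h\le2q$. Define

$$w_H=\frac{2sN^{1/p}}{h}\mathbf 1_H,\qquad w_0=\frac{2sN^{1/p}}{N}\mathbf 1 .$$

Then $\|w_H\|_{p'}=2s(N/h)^{1/p}\le10n\varepsilon(2q)^{1/p}\le1$, so $w_H\in\mathcal W$. For $v=g/(2N^{1/p})$, the utility $\langle w_H,v\rangle$ is $s$ times the mean of $g$ over the points of $H$. Likewise, $\langle w_0,v\rangle$ is $s$ times the mean of $g$ over all points.

We claim that, for every $v\in\mathcal V$,

$$\langle w_0,v\rangle\le0\qquad\text{and}\qquad\sum_H\langle w_H-w_0,v\rangle^2\le s^2. \tag{2}$$

By convexity it suffices to consider $v=v_U$ with $U\ne E$. If $\dim U=j$, the mean of $g_U$ is $(q^j-1)/(q^n-1)-j/n$. This expression is convex in $j$ and vanishes at $0$ and $n$, which proves the first inequality.

For the second, let $g^\circ$ be $g_U$ minus its mean. It is the centered indicator of a set of at most $h$ points, so $\|g^\circ\|_2^2\le h$. Let $A$ be the hyperplane–point incidence matrix. Each point lies in $h$ hyperplanes, and each pair of distinct points lies in $h'=(q^{m-1}-1)/(q-1)$ of them. Thus $A^\top A=(h-h')I+h'\mathbf 1\mathbf 1^\top$, and

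$$\sum_H\langle w_H-w_0,v_U\rangle^2=\frac{s^2}{h^2}\|Ag^\circ\|_2^2=\frac{s^2(h-h')}{h^2}\|g^\circ\|_2^2\le s^2 .$$

**The regret.** Let $G_H$ be the event $\langle w_H-w_0,\hat v\rangle\ge s/(2n)$. By (2), at most $4n^2$ of these events occur together. Since $\langle w_H,v_H\rangle=s/n$ and $\langle w_0,\hat v\rangle\le0$, the regret under $w_H$ exceeds $s/(2n)$ whenever $G_H$ fails.

We have $N\ge64^m\ge16n^2$. If $T\le N/(16\alpha^2s^2)$, Lemma A.1 gives a hyperplane with $\mathbb P_H(G_H)\le1/2$. The expected regret for that user is at least $s/(4n)>\varepsilon$. Hence

$$T(\mathcal V,\varepsilon)\ge\frac{N}{400n^2\alpha^2\varepsilon^2},$$

and $N\ge q^m\ge D/4^m$. □

### A.2 Proof of Theorem 4.4

Put $k=\lfloor m/2\rfloor$ and $n=k+1$. Take the construction of Appendix A.1 with $k$ in place of $m$ and with $D=(10n\varepsilon)^{-pk}$, which is at least $256^k$ for small $\varepsilon$. We add actions and objectives that turn its front into a ball.

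**A sphere.** Let $\mathcal K$ be the simplicial complex whose vertices are the subspaces other than $\{0\}$ and $E$, and whose faces are the chains. It has more than $m$ vertices, and each face has at most $k$ vertices. In an $m$-dimensional cyclic polytope, every set of at most $\lfloor m/2\rfloor$ vertices is a face [17]. So $\mathcal K$ is a subcomplex of a simplicial $(m-1)$-sphere $\Sigma_0$ on the same vertices.

Let $\Sigma$ be the barycentric subdivision of $\Sigma_0$ that holds $\mathcal K$ fixed [18, §16]. It has one new vertex $z_\psi$ for each face $\psi\in\Sigma_0\setminus\mathcal K$. Its faces are the sets $\varphi\cup\{z_{\psi_1},\dots,z_{\psi_r}\}$, where $r\ge0$, the face $\varphi\in\mathcal K$ may be empty, and $\varphi\subset\psi_1\subset\dots\subset\psi_r$. This description gives two properties:

- Two old vertices are adjacent exactly when they are comparable subspaces.
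- Every set of pairwise adjacent vertices is a face.

**New actions.** For each new vertex $z$, add an action with $g_z=-\mathbf 1$ on the $N$ old objectives, scaled by $1/(2N^{1/p})$ as before.

**New objectives.** Let $\tau$ be a maximal face of $\Sigma$. Extend its old vertices to a chain $X_1\subset\dots\subset X_k$ with $\dim X_j=j$, and put

$$f(U)=\sum_{j=1}^k\big[\dim(U\cap X_j)-\min(\dim U,j)\big]\le0 .$$

Each function $U\mapsto\dim(U\cap X_j)$ is supermodular, because $(U\cap X_j)+(U'\cap X_j)\subseteq(U+U')\cap X_j$. The function $t\mapsto\sum_j\min(t,j)$ is strictly concave on $\{0,\dots,n\}$. As $f$ is integer-valued, incomparable $U,U'$ satisfy

$$f(U\cap U')+f(U+U')\ge f(U)+f(U')+1 .$$

Moreover, $f$ vanishes at $\{0\}$, at $E$ and at every $X_j$.

Define $f_\tau$ to be $0$ at $\{0\}$, at $E$ and on $\tau$. At every other subspace $U$ let it be $f(U)-1/4$, and at every other new vertex let it be $-1$. For each maximal face $\tau$ and each $a\in\tau$, add the two objectives

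$$\delta\,\big(f_\tau\pm\tfrac18\mathbf 1_{\{a\}}\big).$$

The old entries $g(\omega)$ lie in $[-1,1-1/n]$, so the diameter in the old coordinates is less than $1$. Choose $\delta>0$ small enough that the full diameter is at most $1$.

Write $v_a$ for the resulting value vector of action $a$. We still have $v_{\{0\}}=v_E=0$. The value set therefore consists of the sums $\sum_a\lambda_av_a$ over vertices of $\Sigma$, with $\lambda\ge0$ and $\sum_a\lambda_a\le1$.

**The front.** Let $a,b$ be distinct nonadjacent vertices. If both are old, then (1) also holds in each new coordinate, with slack at least $\delta(1-\frac12-\frac18)$.

If one of them is new, then $v_a+v_b\le0$ in the old coordinates. In each new coordinate the sum is at most $\delta(-\frac14+\frac18)<0$, because $\tau$ cannot contain both $a$ and $b$.

In either case, a combination using both $a$ and $b$ is dominated. So the coefficients of any Pareto-optimal point are supported on a face of $\Sigma$.

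Conversely, let $y=\sum_a\lambda_av_a$ be supported on a maximal face $\tau$, and suppose that $y'=\sum_a\lambda'_av_a\ge y$. Adding a pair of new coordinates belonging to $\tau$ gives $\sum_a\lambda'_af_\tau(a)\ge0$. Thus $\lambda'$ is supported on $\tau$. The two coordinates belonging to $(\tau,a)$ then give $\lambda'_a=\lambda_a$ for each $a\in\tau$.

Hence $y$ is Pareto-optimal and its coefficients are unique. The map $\lambda\mapsto\sum_a\lambda_av_a$ is therefore a piecewise linear homeomorphism from the cone over $\Sigma$, which is a closed $m$-ball, onto $\mathcal P$.

**The regret.** Give the new objectives weight zero in $w_H$ and $w_0$. Each new action satisfies (2), since $g_z$ is a negative constant. The last step of Appendix A.1 now applies unchanged and gives $T(\mathcal V,\varepsilon)\ge D/(400n^24^k\alpha^2\varepsilon^2)$. □

### A.3 Proof of Theorem 4.5

Write $\Phi(v)=\|u-v\|_2^2$. We repeatedly use the following immediate fact:

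$$\text{if }B\subseteq S\text{ and }x(B)\text{ satisfies }S,\text{ then }x(S)=x(B). \tag{3}$$

**Lemma A.2 (Small Bases).** *Every feasible $S$ contains a set $B$ with $|B|\le m$ and $x(B)=x(S)$. Consequently, there are at most $m$ thresholds $c\in S$ such that $x(S\setminus\{c\})$ violates $c$.*

*Proof.* Choose $B=\{(i_j,b_j):1\le j\le k\}\subseteq S$ inclusion-minimal with $x(B)=x(S)$. We may assume $k\ge1$. The indices $i_j$ are distinct, since the lower of two thresholds on one coordinate is redundant.

Let $y^j$ be the solution for $B$ with its $j$th threshold removed. By minimality of $B$ and uniqueness of minimizers,

$$\theta:=\max_j\Phi(y^j)<\Phi(x(B)).$$

No point of the compact set $\{v\in\mathcal V:\Phi(v)\le\theta\}$ satisfies $B$. So there is $\beta>0$ such that every point $v$ of this set has $v_{i_j}\le b_j-\beta$ for some $j$.

Take any $b'\in\prod_j(b_j-\beta,b_j)$. The set $B'=\{(i_j,b'_j):1\le j\le k\}$ is feasible, and by the choice of $\beta$, the point $y=x(B')$ has $\Phi(y)>\theta$.

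Suppose $y_{i_j}>b'_j$ for some $j$. The point $y^j$ satisfies all the other thresholds of $B'$, and $\Phi(y^j)<\Phi(y)$. A small step from $y$ toward $y^j$ then stays in $\mathcal V$, satisfies $B'$ and decreases the convex function $\Phi$. This is impossible, so $y_{i_j}=b'_j$ for every $j$.

Since $y\in\mathcal P$, the projection of $\mathcal P$ to the coordinates $i_1,\dots,i_k$ contains an open box in $\mathbb R^k$. Projections do not increase Hausdorff dimension, so $k\le m$.

For the last claim, if $c\in S\setminus B$, then $x(S\setminus\{c\})=x(S)$ by (3), and this point satisfies $c$. □

**Lemma A.3 (The Ideal Point Is Near).** *Every $v\in\mathcal V$ satisfies $\|u-v\|_p\le640m$.*

*Proof.* Translate so that the given point is $0$. Then $u\ge0$, and $\mathcal V$ lies in the unit $\ell_p$-ball. Suppose that $L=\|u\|_p>640m$. Put $n=4m$ and $\rho=2n/L<1/80$.

Let $I$ be a random index with $\Pr(I=i)=u_i^p/L^p$. By Hölder's inequality, every fixed $y\in\mathcal V$ satisfies

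$$\mathbb E\,\frac{|y_I|}{u_I}=L^{-p}\sum_{i:\,u_i>0}u_i^{p-1}|y_i|\le\frac1L . \tag{4}$$

Draw independent copies $I_1,\dots,I_n$, and form the thresholds $c_t=(I_t,\ u_{I_t}/(2n))$. Let $F$ be the event that there are $2m$ indices $t$ whose thresholds are jointly feasible. We bound $\Pr(F)$ from both sides.

*Lower bound.* For each $i$, fix $a^i\in\mathcal V$ with $a^i_i=u_i$. Put $\bar a=\frac1n\sum_ta^{I_t}\in\mathcal V$. If $\bar a$ violates $c_t$, then

$$\sum_{r\ne t}\frac{|a^{I_r}_{I_t}|}{u_{I_t}}>\frac12 .$$

By independence, (4) and Markov's inequality, this has probability at most $\rho$. By Markov's inequality again, $\bar a$ violates $c_t$ for more than half of the indices $t$ with probability at most $2\rho$. So $\Pr(F)\ge39/40$.

*Upper bound.* On $F$, Lemma A.2 and (3) give disjoint index sets $J,J'$ of size $m$ such that $\{c_t:t\in J\}$ is feasible and its solution satisfies $c_t$ for every $t\in J'$.

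Fix $J$ and $J'$, and condition on $(I_t)_{t\in J}$. This fixes the solution, if it exists. By (4), it satisfies each $c_t$ with $t\in J'$ with probability at most $\rho$, independently. A union bound gives

$$\Pr(F)\le\frac{(4m)!}{m!\,m!\,(2m)!}\,\rho^m\le(64\rho)^m\le\frac45 .$$

The two bounds contradict each other. □

We now prove the theorem. We work on the probability-one event that the sampled thresholds are distinct.

**Size.** Put $k=2\Lambda$, so that $k\le6m(R/\eta)^p$, and put $\theta=m/(m+k)$. With $S$ fixed, form $S'$ by keeping each threshold independently with probability $\theta$.

Let $y=x(B)$ be a point that passes the test in step 3. With probability at least $\theta^m(1-\theta)^k$, the set $S'$ contains $B$ and contains no threshold violated by $y$. In that case $S'$ is feasible and $x(S')=y$, by (3).

These events are disjoint for distinct $y$. The number of such points is therefore at most

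$$\theta^{-m}(1-\theta)^{-k}\le\big(e(1+k/m)\big)^m\le\big(7e(R/\eta)^p\big)^m .$$

Adding $x(\emptyset)$ and using $7e+1<21$ gives the size bound.

**Accuracy.** Fix $v\in\mathcal V$. Let $S_v$ be the set of thresholds in $S$ that $v$ satisfies, and put $y=x(S_v)$. Draw one more independent threshold $c$. Apply the last claim of Lemma A.2 to the members of $S\cup\{c\}$ that $v$ satisfies. Since the $d\Lambda+1$ thresholds are exchangeable,

$$\Pr(v\text{ satisfies }c\text{ and }y\text{ violates }c)\le\frac m{d\Lambda+1}.$$

By Lemma A.3, every coordinate of $u-v$ and of $u-y$ lies in $[0,R]$. Conditionally on $S$, the probability of the same event is therefore

$$\frac1{dR^p}\sum_{i:\,y_i<v_i}\big[(u_i-y_i)^p-(u_i-v_i)^p\big]\ \ge\ \frac{\|(v-y)_+\|_p^p}{dR^p},$$

where we used $(a+b)^p-a^p\ge b^p$ for $a,b\ge0$. Hence

$$\mathbb E\|(v-y)_+\|_p^p\le mR^p/\Lambda .$$

It remains to account for the event $y\notin\mathcal Q$. The vector $v$ violates a random threshold with probability $\|u-v\|_p^p/(dR^p)\le1/d$. So $|S\setminus S_v|$ is binomial, with mean and variance at most $\Lambda$. By Chebyshev's inequality, it exceeds $2\Lambda$ with probability at most $1/\Lambda$.

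If $|S\setminus S_v|\le2\Lambda$, then $y$ violates at most $2\Lambda$ thresholds, so $y\in\mathcal Q$ by Lemma A.2. Otherwise we use $\operatorname{sh}(v,\mathcal Q)\le\|u-x(\emptyset)\|_p\le R$. Altogether,

$$\mathbb E\,[\operatorname{sh}(v,\mathcal Q)^p]\le(m+1)R^p/\Lambda\le\eta^p .\qquad\square$$

### A.4 Proof of Corollary 4.6

Let $K_j$ be the least size of an $\varepsilon2^{-j}$-Pareto set, and put $L_j=\log_2(2K_j)$. For fixed $\mathcal V$ and $\varepsilon$, an ordinary metric net shows that $L_j=O(j+1)$.

Take the union of $\lfloor L_{j+1}\rfloor$ independent menus with accuracy $\eta=\varepsilon2^{-j}/4$. By Theorem 4.5 and Markov's inequality, a fixed point has shortfall greater than $2\eta$ with probability at most $2^{-\lfloor L_{j+1}\rfloor}<1/K_{j+1}$. So for some outcome, the shortfall is at most $2\eta$ at every point of a smallest $\varepsilon2^{-j-1}$-Pareto set.

The quantity $\|(v-x)_+\|_p$ obeys the triangle inequality, so this union is an $\varepsilon2^{-j}$-Pareto set. Thus

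$$K_j\le2^{jpm}M\,L_{j+1}.$$

Taking logarithms and using $\log_2t\le1+t/2$ gives $L_j\le2+\log_2M+jpm+L_{j+1}/2$. We iterate this inequality. The remainder $2^{-j}L_{j+1}$ tends to zero, so

$$L_1\le4+2\log_2M+4pm\le4\log_2M .$$

Therefore $K_0\le4M\log_2M$.

For the lower bound, use the instance of Appendix A.1 with $d$ large. By Hölder's inequality, an $\varepsilon$-Pareto set contains a point of regret at most $\varepsilon$ for each $w_H$. By (2), one point serves at most $4n^2$ hyperplanes. So the set has at least $N/(4n^2)=\Omega(\varepsilon^{-pm})$ points. □

### A.5 Proof of Theorem 4.7

**Part (i).** Let $v^*$ be optimal for $w$. Since $w\ge0$, we have $\langle w,v^*-x\rangle\le\|(v^*-x)_+\|_p$ for all $x$. The same inequality holds for the utility difference under any nondecreasing 1-Lipschitz utility. By Theorem 4.5, the best item of $\mathcal Q$ has expected regret at most $\varepsilon/2$.

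Let $n_r$ be the number of queries per match in round $r$. Condition on the earlier rounds. Consider a best surviving item, and let $\Delta\ge0$ be its utility advantage over its opponent. The best surviving utility falls in this round only if that item loses, and then by at most $\Delta$.

Put $t=\sigma(\Delta)$. By the Chernoff bound, the item loses with probability at most

$$\big(4t(1-t)\big)^{n_r/2}=\cosh(\alpha\Delta)^{-n_r}.$$

Since $\cosh(x)^n\ge1+nx^2/2\ge\sqrt{2n}\,x$, the expected fall is at most

$$\frac1{\alpha\sqrt{2n_r}}\le\frac{\varepsilon}{10}\Big(\frac23\Big)^{r/2}.$$

These bounds sum to less than $\varepsilon/2$, so the total expected regret is at most $\varepsilon$. The number of queries is at most

$$2|\mathcal Q|\sum_{r\ge1}2^{-r}\Big(1+\frac{50(3/2)^r}{\alpha^2\varepsilon^2}\Big)\le\frac{302\,|\mathcal Q|}{\alpha^2\varepsilon^2}.$$

The size bound of Theorem 4.5 completes the proof.

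**Part (ii).** We may assume $m\le d$. The set $\mathcal V/d$ has $\ell_1$-diameter at most $1$. Apply Theorem 4.5 to it with exponent $1$ and accuracy $\varepsilon/(2d)$, and rescale. This gives a menu $x_1,\dots,x_N\in\mathcal V$ with $\log N=O(m\log(d/\varepsilon))$. Since $0\le w\le\mathbf 1$, its best item has expected regret at most $\varepsilon/2$. If $N=1$, output that item.

Otherwise put $z_j=x_j-x_1$. The Kiefer–Wolfowitz theorem [19; 3, Chapter 21] provides a random index $J$ such that $\Gamma=\mathbb E\,z_Jz_J^\top$ is invertible on the span of the $z_j$, and $z_j^\top\Gamma^{-1}z_j\le d$ for all $j$.

We remove the logistic link by inverse binomial sampling [20]. In one *trial*, draw $J$ and repeat the query $(x_J,x_1)$ until both answers have appeared. Let $G$ be the length of the initial run of equal answers. Put $Z=\sum_{k=1}^G1/k$ if the run consists of ones, and $Z=-\sum_{k=1}^G1/k$ otherwise. With $t=\sigma(\langle w,z_J\rangle)$,

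$$\mathbb E[Z\mid J]=\sum_{k\ge1}\frac{t^k-(1-t)^k}{k}=\ln\frac t{1-t}=2\alpha\langle w,z_J\rangle .$$

Since $\alpha\le1$ and $|\langle w,z_J\rangle|\le1$, we have $t\in[1/9,8/9]$. So $G$ is stochastically dominated by a geometric variable of mean $9$, and $\mathbb E[Z^2\mid J]\le\mathbb E[G^2\mid J]\le153$. Therefore

$$Y_j=\frac{z_j^\top\Gamma^{-1}z_J\,Z}{2\alpha}$$

has mean $\langle w,z_j\rangle$ and variance at most $39d/\alpha^2$.

Run $n=\lceil C'd\log(N/\varepsilon)/(\alpha\varepsilon)^2\rceil$ trials, with $C'$ a large absolute constant. The median-of-means estimates of all the $\langle w,z_j\rangle$ are then within $\varepsilon/8$, except with probability at most $\varepsilon/8$. Output the item with the largest estimate.

The total number of queries has mean at most $10n$ and variance at most $153n$. If it would exceed $20n$, stop and output any item. By Chebyshev's inequality this has probability at most $2/n\le\varepsilon/8$. Regret never exceeds $1$, so the expected regret is at most

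$$\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon8+\frac\varepsilon8=\varepsilon .\qquad\square$$

### A.6 Proof of Proposition 5.1

Take $w_0=0$ and $w_j=12\varepsilon e_j\in\mathcal W$ for $1\le j\le N$. For a convex combination $v=\sum_i\lambda_iv_i$, we have $\langle w_j,v\rangle=-3\varepsilon\lambda_j$. So Lemma A.1 applies with $s=3\varepsilon$.

Let $G_j$ be the event that the estimates are $\varepsilon$-accurate for $w_j$. Since $\langle w_j,v_i-v_0\rangle=-3\varepsilon\,\mathbf 1[i=j]$, these events are disjoint. Hence

$$\frac23\le\frac1N+3\alpha\varepsilon\sqrt{T/N}.$$

As $N\ge3$, this gives $T\ge N/(81\alpha^2\varepsilon^2)=d/(162\alpha^2\varepsilon^2)$. □

## Limitations

- **Dependence on $m$.** The exponent of $\varepsilon$ is exact, but for fixed $p$ the constants in Theorems 4.3 and 4.7(i) differ by a factor of $m^{O(m)}$.
- **Manifold fronts.** For fronts that are topological $m$-balls, we place the exponent between $p\lfloor m/2\rfloor+2$ and $pm+2$. We do not determine it.
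- **Known model.** The bounds count preference queries only. They do not include the cost of learning the transitions or the vector rewards.
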